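# Convex Programs for Learning Nonlinear Additive DAGs with Arbitrary Noise Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a directed acyclic graph (DAG) by continuous optimization means minimizing a score under a non-convex acyclicity constraint. Existing global guarantees for this approach concern linear models with equal noise variances, an assumption that rescaling one variable destroys. We treat causal additive models, which have nonlinear mechanisms, Gaussian noise with arbitrary unknown variances, and any number $d$ of nodes. We show that the acyclicity constraint can be replaced by a **convex exact penalty** under which the true model is the only minimizer. The penalty weights come from an identity for the log-density. Given $X_j$, its second derivative in $x_j$ is uncorrelated with every non-descendant of $j$, and the correlations that remain determine all ancestral relations, even when the noise is correlated. For a fixed dictionary and $\ell_1$-bounded parameters, three convex programs per node recover the DAG from $O(\nu^{-2}\log d)$ samples, where $\nu$ is the smallest curvature of an edge. This rate is **minimax optimal**. It needs no separate degree bound and no faithfulness or incoherence assumption.

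## 1 Introduction

We consider the following problem for a random vector $X\in\mathbb R^d$:
$$
\min_{h}\ \sum_{k=1}^d\log\operatorname{Var}\Big(X_k-\sum_{j\ne k}h_{jk}(X_j)\Big),\qquad\text{s.t. }\ \operatorname{tr}e^{W(h)}-d=0. \tag{1}
$$
The $h_{jk}$ are square-integrable univariate functions, $W(h)_{jk}$ is the standard deviation of $h_{jk}(X_j)$, and $W(h)$ has zero diagonal. The constraint says that the graph of $W(h)$ is acyclic (Zheng et al., 2018, 2020). The objective is the Gaussian likelihood score of the causal additive model (Bühlmann et al., 2014), a standard model for nonlinear causal discovery.

Problems of this form are usually attacked with non-convex penalty methods, and little is known about what those methods find. Deng et al. (2023) prove global convergence for a linear model with two nodes and equal noise variances, and leave higher dimensions open. The variance assumption matters. Continuous methods deteriorate when the data are standardized (Reisach et al., 2021), and Ng et al. (2024) identify non-convexity as a main obstacle when variances are unequal.

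The combinatorial approach has a similar gap. The consistency theory of Bühlmann et al. (2014) concerns an exact optimizer over orderings. Their algorithm is greedy, and it can fail (Gao et al., 2020). This leads to the question: *can problem (1) be solved globally by tractable continuous optimization, for any number of nodes and with no relation among the noise variances?*

We show that it can whenever the data follow the model, and that convex optimization suffices. The idea is to linearize the constraint of (1) at a matrix $A$ that can be computed from the data without knowing the graph. Our contributions are as follows.

- We prove that pairwise conditional covariances of the curvature of the log-density determine the ancestor relation. The identity holds under arbitrary Gaussian confounding.
- We derive a convex exact penalty for (1) when all edges are nonlinear and the noises are independent. For every additive Gaussian model, including those with linear edges, we show that $A$ describes all globally optimal orderings.
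- We give a polynomial-time algorithm that recovers the DAG from $O(\nu^{-2}\log d)$ samples, and a matching lower bound.

**Table 1.** Comparison with earlier work.

| Reference | Mechanisms | Noise variances | Computation | Guarantee |
|---|---|---|---|---|
| Deng et al. (2023) | linear, $d=2$ | equal | non-convex homotopy | global optimum |
| Gao et al. (2020) | nonparametric | equal | sequential source selection | finite-sample recovery |
| Bühlmann et al. (2014) | additive | arbitrary | search over orderings | consistency of the exact optimizer |
| Rolland et al. (2022) | nonlinear | arbitrary | sequential leaf removal | population recovery |
| **This paper** | additive | arbitrary | convex programs | global optimum; $\Theta(\nu^{-2}\log d)$ samples |

## 2 Related Work

Continuous acyclicity constraints were introduced by Zheng et al. (2018) and extended to nonlinear models by Zheng et al. (2020) and Lachapelle et al. (2020). Wei et al. (2020) study their KKT conditions and local minima. Rey et al. (2026) obtain a better-behaved landscape for linear least squares with non-negative weights. Deng et al. (2024) characterize the global minimizers of penalized likelihoods, and Deng et al. (2026) develop nonasymptotic theory for generalized linear DAGs. We know of no earlier continuous method with a global guarantee for (1).

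The closest method is SCORE (Rolland et al., 2022), to which we owe the idea of examining $\partial_j^2\log p$. They observe that this function is constant exactly at the leaves of the graph. Their algorithm removes a leaf, estimates the score of the remaining variables, and repeats. Sanchez et al. (2023) replace the re-estimation by an analytic update, and Zhu et al. (2023) give finite-sample bounds for leaf removal with neural score estimators. These methods allow interactions between parents, which we do not, and they are already polynomial given exact scores. They use $\partial_j^2\log p$ only to decide whether $j$ is currently a leaf. We use it at all nodes at once, which removes the recursion and leads to the optimal sample size.

Rothenhäusler et al. (2018) characterize the orderings compatible with a partially linear additive model. Their criterion is expressed through a known structural representation. Our $\Gamma_{ji}$ is a weighted conditional mean of the function in that criterion, and Theorem 4.4 is an observable form of their characterization. Li et al. (2024) treat correlated Gaussian noise by a sequential procedure under a sublinear growth condition.

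Our remaining tools are standard: exact penalization (Zangwill, 1967), score matching (Hyvärinen, 2005; Lin et al., 2016), one-step bias correction of quadratic functionals (Bickel and Ritov, 1988), and Dantzig-type moment programs (Candès and Tao, 2007). Replacing degree bounds by $\ell_1$ bounds follows work on undirected models (Klivans and Meka, 2017).

## 3 Notations and Preliminaries

We write $\|Y\|=(\mathbb EY^2)^{1/2}$, and $\operatorname{sd}(Y)$ for the standard deviation. A function is *tame* if it is $C^2$ and it and its derivatives up to order two grow at most polynomially. The data follow
$$
X_k=\sum_{j\ne k}f_{jk}(X_j)+N_k,\qquad k=1,\dots,d, \tag{2}
$$
where $d\ge2$. We set $f_{jj}=0$. The graph $G$ has an edge $j\to k$ when $f_{jk}$ is not constant.

**Assumption 3.1.** (a) Each $f_{jk}$ is tame and $G$ is acyclic. (b) $N\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$. We write $\Theta=\Sigma^{-1}$.

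A diagonal $\Sigma$ gives the usual causal additive model, and off-diagonal entries represent hidden confounding. The assumption is preserved when the variables are shifted and rescaled, so it also covers standardized data.

An edge $j\to k$ is *nonlinear* if $f_{jk}''\not\equiv0$. It is *irreducible* if it is the only directed path from $j$ to $k$. No node counts as its own ancestor. If $j$ is an ancestor of $i$, then a longest path from $j$ to $i$ consists of irreducible edges.

Let $r_k(x)=x_k-\sum_jf_{jk}(x_j)-\mu_k$. In a topological order the Jacobian of $r$ is unit triangular, so $X$ has the positive density $p(x)\propto\exp(-\frac12r(x)^\top\Theta r(x))$. Define $s_j=-\partial_j\log p$ and $u_j=-\partial_j^2\log p$. By additivity, the vector $v_j=\partial_jr=e_j-(f'_{jk}(x_j))_k$ depends on $x_j$ alone. Hence
$$
s_j=v_j(x_j)^\top\Theta r(x),\qquad u_j=c_j(x_j)-\sum_kf''_{jk}(x_j)\,(\Theta r(x))_k,\qquad c_j:=v_j^\top\Theta v_j. \tag{3}
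$$

The vector $X$ is a tame function of $N$, so all its moments are finite. If $g$ is $C^1$ and $g,\partial_jg$ grow at most polynomially, integration by parts gives
$$
\mathbb E[\partial_jg(X)]=\mathbb E[s_j(X)g(X)]. \tag{4}
$$
In particular $\mathbb E[g^2-2\partial_jg]=\|g-s_j\|^2-\|s_j\|^2$. Thus $s_j$ minimizes a convex functional that does not involve the graph.

**Lemma 3.2.** *Under Assumption 3.1, the optimal value of (1) is $\log\det\Sigma$. A feasible $h$ is optimal if and only if its residuals are independent Gaussian variables. For every topological order of $G$, some optimal $h$ has all its edges pointing forward in that order.*

*Proof.* For feasible $h$, the map from $x$ to the residual vector is a composition of shears, so it preserves Lebesgue measure. The residual vector therefore has the same differential entropy as $X$. Taking $h=f$ shows that this entropy is $\frac12\log\det(2\pi e\Sigma)$. Among vectors with given coordinate variances, entropy is maximized exactly by independent Gaussian coordinates. So the objective is at least $\log\det\Sigma$, with the stated equality case.

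Now fix a topological order. Write each $N_k$ as a linear combination of earlier noises plus an independent Gaussian innovation. In (2), replace each earlier noise $N_l$ by $X_l-\sum_jf_{jl}(X_j)$. This expresses $X_k$ as an additive function of its predecessors plus its innovation, so the bound is attained. ∎

## 4 A Convex Exact Penalty and Its Theory

Let $\chi=\arctan$. For $i\ne j$, define
$$
\Gamma_{ji}=\operatorname{Cov}\big(\partial_j^2\log p(X),\ \chi(X_i)\ \big|\ X_j\big),\qquad A_{ji}=\|\Gamma_{ji}\|,
$$
and set $A_{jj}=0$. The matrix $A$ depends only on the law of $X$. We replace (1) by the unconstrained problem
$$
\min_h\ \Phi(h):=\sum_{k=1}^d\operatorname{sd}\Big(X_k-\sum_{j\ne k}h_{jk}(X_j)\Big)+\beta\operatorname{tr}\big(e^AW(h)\big). \tag{5}
$$
The penalty is a non-negative combination of seminorms, so $\Phi$ is convex. Our analysis rests on the following identity, in which $X$ is viewed as a function of $N$.

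**Lemma 4.1.** *Under Assumption 3.1, $\mathbb E[u_j\mid X_j]=c_j(X_j)$ and*
$$
\Gamma_{ji}=\sum_{k:\,j\to k}f''_{jk}(X_j)\ \mathbb E\Big[\chi'(X_i)\frac{\partial X_i}{\partial N_k}\ \Big|\ X_j\Big]. \tag{6}
$$

*Proof.* Let $\xi=\Theta r(X)=\Theta(N-\mu)$, and let $k$ be a child of $j$. Given $N_{-k}$, the variable $N_k$ is Gaussian with variance $1/\Theta_{kk}$, and $\xi_k=\Theta_{kk}(N_k-\mathbb E[N_k\mid N_{-k}])$. Gaussian integration by parts in $N_k$ gives
$$
\mathbb E[\xi_k\mid N_{-k}]=0,\qquad \mathbb E[\xi_k\chi(X_i)\mid N_{-k}]=\mathbb E\Big[\chi'(X_i)\frac{\partial X_i}{\partial N_k}\ \Big|\ N_{-k}\Big].
$$
By acyclicity, $X_j$ is a function of $N_{-k}$. Both equalities therefore also hold conditionally on $X_j$.

By (3), $c_j(X_j)-u_j=\sum_{k:j\to k}f''_{jk}(X_j)\xi_k$. The first equality gives $\mathbb E[u_j\mid X_j]=c_j(X_j)$. Hence $\Gamma_{ji}=\mathbb E[(c_j-u_j)\chi(X_i)\mid X_j]$, and the second equality gives (6). ∎

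**Theorem 4.2.** *Suppose Assumption 3.1 holds.*

*(a) If $A_{ji}>0$, then $j$ is an ancestor of $i$.*

*(b) If every edge is nonlinear, then for $i\ne j$ we have $(e^A)_{ji}>0$ if and only if $j$ is an ancestor of $i$.*

*Proof.* The derivative $\partial X_i/\partial N_k$ vanishes unless $k=i$ or $k$ is an ancestor of $i$. If $j$ is not an ancestor of $i$, then no child $k$ of $j$ has either property. Every term of (6) is then zero, which proves (a).

Now let $j\to k$ be irreducible. No other child of $j$ is an ancestor of $k$, and $\partial X_k/\partial N_k=1$. Thus
$$
\Gamma_{jk}=f''_{jk}(X_j)\,\mathbb E[\chi'(X_k)\mid X_j]. \tag{7}
$$
Since $\chi'>0$ and $X_j$ has a positive density, a nonlinear irreducible edge has $A_{jk}>0$. Finally, $(e^A)_{ji}>0$ exactly when the graph of $A$ has a path from $j$ to $i$. Every ancestor pair is joined by irreducible edges, so (b) follows from this and (a). ∎

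**Remark.** An irreducible edge has no competing path, so effects cannot cancel in (7). This is why no faithfulness assumption is needed. Part (a) also shows that $A$ is nilpotent. Consequently $\operatorname{tr}(e^AW)$ is exactly the first-order expansion of $\operatorname{tr}e^W-d$ at $W=A$.

**Theorem 4.3.** *Suppose Assumption 3.1 holds, $\Sigma$ is diagonal and every edge is nonlinear. Let $\omega$ be the smallest positive entry of $e^A$. For every $\beta>1/\omega$, the unique minimizer of (5), up to additive constants, is $h=f$. It is a global minimizer of (1), and its graph is $G$.*

*Proof.* The objective separates over $k$, and its $k$-th part is
$$
\operatorname{sd}\Big(X_k-\sum_jh_{jk}(X_j)\Big)+\beta\sum_{j\ne k}(e^A)_{kj}\operatorname{sd}\big(h_{jk}(X_j)\big).
$$
Let $D$ be the set of descendants of $k$. By Theorem 4.2, the weight $(e^A)_{kj}$ is at least $\omega$ for $j\in D$ and is zero otherwise.

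Put $a=\sum_{j\in D}\operatorname{sd}(h_{jk}(X_j))$. Deleting the terms with $j\in D$ increases the loss by at most $a$ and decreases the penalty by at least $\beta\omega a$. This is a strict improvement unless $a=0$.

When $a=0$ the penalty vanishes. Since $N_k$ is independent of the non-descendants of $k$, the squared loss equals
$$
\Sigma_{kk}+\operatorname{Var}\Big(\sum_j(h_{jk}-f_{jk})(X_j)\Big).
$$
Because $p$ is positive on $\mathbb R^d$, this variance is zero exactly when every $h_{jk}-f_{jk}$ is constant almost everywhere. Optimality for (1) follows from Lemma 3.2. ∎

### 4.1 Linear edges and correlated noise

With linear edges or correlated noise, the graph need not be identifiable. The matrix $A$ still solves (1). Call an ordering of the nodes *optimal* if some global minimizer of (1) has all its edges pointing forward in it.

**Theorem 4.4.** *Under Assumption 3.1, an ordering is optimal if and only if $j$ precedes $i$ whenever $A_{ji}>0$.*

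*Proof.* Suppose the ordering respects $A$. Write $f_{jk}(t)=f_{jk}(0)+L_{jk}t+\tilde f_{jk}(t)$ with $L_{jk}=f'_{jk}(0)$, and let $M=(I-L)^{-1}$. Solving the linear part of (2) gives
$$
X_i=\sum_jg_{ji}(X_j)+N_i',\qquad g_{ji}=\sum_k\tilde f_{jk}M_{ki},
$$
where $N'$ is a non-degenerate Gaussian vector. The function $g_{ji}$ is zero unless $j$ is an ancestor of $i$ in $G$, so this model satisfies Assumption 3.1. Since $g_{ji}(0)=g_{ji}'(0)=0$, all its edges are nonlinear. It has the same matrix $A$, so by Theorem 4.2(b) the ordering is topological for it. Lemma 3.2 then shows that the ordering is optimal.

Conversely, let $h$ be a global minimizer whose edges point forward. By Lemma 3.2, it represents $X$ in the form (2) with independent Gaussian noise. Theorem 4.2(a) gives the claim once we check that $h$ has a tame version.

Almost everywhere, $-2\log p$ is a constant plus a positively weighted sum of the squared centered residuals of $h$. The last variable $x_l$ occurs in only one of these squares. Taking a difference between two typical values of $x_l$ shows that $\sum_jh_{jl}(x_j)$ agrees almost everywhere with a tame function. Fixing all coordinates but one shows the same for each $h_{jl}$. Subtract that square and repeat with the preceding variable. ∎

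Hence (1) is solved by taking any topological order of $A$ and fitting $d$ additive least-squares regressions on the predecessors.

### 4.2 Issue with interactions

Additivity cannot be dropped from Lemma 4.1. Let $X_1,X_2\sim\mathcal N(1,1)$ and $N_3\sim\mathcal N(0,1)$ be independent, and set $X_3=X_1X_2+N_3$. Then $u_1=1+x_2^2$. We have $\mathbb E[\chi(X_2)\mid|X_2|=y]=\arctan(y)\tanh(y)$, which is strictly increasing. Hence $\operatorname{Cov}(X_2^2,\chi(X_2))>0$, so $A_{12}>0$. By symmetry $A_{21}>0$, although neither node is an ancestor of the other.

## 5 Algorithms from Samples

We now observe $n$ independent copies of $X$, and write $\mathbb E_n$ for the empirical mean. Let $\psi_0(t)=t$. Let $\psi_1,\dots,\psi_m$ be known $C^4$ functions that are bounded by $1$, together with their first four derivatives. Scaled sigmoids and trigonometric functions are examples.

**Assumption 5.1.** There are $B\ge1$ and $\nu\in(0,1]$ such that:

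(a) $f_{jk}=\sum_{\alpha=0}^m\theta_{jk\alpha}\psi_\alpha$ for all $j\ne k$;

(b) for every $l$, each of $\sum_k\|\theta_{lk}\|_1$, $\sum_j\|\theta_{jl}\|_1$, $\sum_k|\Theta_{lk}|$ and $|\mu_l|$ is at most $B$, and $\mathbb E\exp(X_l^2/B^2)\le2$;

(c) every edge satisfies $\mathbb E|f''_{jk}(X_j)|\ge\nu$.

For a finite family $\mathcal D$ of functions, let $[\mathcal D]_\rho$ be the set of its linear combinations whose coefficients have $\ell_1$ norm at most $\rho$. We use three univariate families:
$$
\mathcal D_1=\{\psi_\alpha'\}_{\alpha\ge0},\qquad\mathcal D_2=\{\psi_\alpha''\}_{\alpha\ge1},\qquad\mathcal D_3=\{\psi_\alpha'\psi_\gamma'\}_{\alpha,\gamma\ge0}.
$$
Let $\kappa\ge1$ be such that, for each of these families and each $j$, every $g$ in the span of the family has a coefficient vector of $\ell_1$ norm at most $\kappa\,\mathbb E|g(X_j)|$. This constant involves only one-dimensional marginals. By Lemma A.3 it can be chosen to depend only on $B$ and the dictionary.

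For a set $S$ of nodes and $j\in S$, define the following families, where $0\le\alpha\le m$:
$$
\begin{aligned}
\mathcal Z(S)&=\{1\}\cup\{\psi_\alpha(x_i):i\in S\},\\
\mathcal S_j(S)&=\{\psi_\alpha'(x_j)z:z\in\mathcal Z(S)\},\\
\mathcal I(S)&=\{\psi_\alpha'(x_j)g:j\in S,\ g\in\mathcal S_j(S)\}\cup\{\psi_\alpha''(x_j):j\in S\}.
\end{aligned}
$$
Write $\mathcal S_j=\mathcal S_j(\{1,\dots,d\})$ and $R=6B^3$. The coefficients of $v_j$ have total $\ell_1$ norm at most $2B$, and those of each $r_l$ have $\ell_1$ norm at most $3B$. So (3) gives $s_j\in[\mathcal S_j]_R$ and $c_j\in[\mathcal D_3]_R$.

Under an $\ell_1$ bound alone, score matching estimates $s_j$ only at the rate $n^{-1/4}$, and we need the derivative of $s_j$. We avoid this loss by a bias correction. Given an estimate $\hat s_j$, define
$$
\mathcal L_jg=2\,\partial_j(\hat s_jg)-\hat s_j^2g-\partial_j^2g.
$$
Two applications of (4) give $\mathbb E[u_jg]=\mathbb E[s_j^2g]-\mathbb E[\partial_j^2g]$. With $\hat s_j$ held fixed, a third gives
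$$
\mathbb E[\mathcal L_jg]=\mathbb E[u_jg]-\mathbb E[(\hat s_j-s_j)^2g]. \tag{8}
$$
The bias is therefore quadratic in the score error.

---

**Algorithm 1.** *Convex DAG learning with thresholds $\lambda_1,\lambda_2$*

For each node $j$, with univariate functions evaluated at $x_j$:

1. Let $\hat s_j$ minimize $\mathbb E_n[s^2-2\partial_js]$ over $s\in[\mathcal S_j]_R$.
2. Let $\hat c_j$ minimize $\max_{g\in\mathcal D_3}|\mathbb E_n[cg-\mathcal L_jg]|$ over $c\in[\mathcal D_3]_R$.
3. For $i\ne j$, set $\hat T_{ji}=\max_{\alpha\ge1}|\mathbb E_n[\hat c_jg_{i\alpha}-\mathcal L_jg_{i\alpha}]|$, where $g_{i\alpha}=\psi_\alpha''(x_j)\chi(x_i)$.

Then, for each node $k$:

4. Let $S_k$ be the set of other nodes from which $k$ is reachable along pairs with $\hat T_{ji}>\lambda_1$.
5. If $S_k\ne\emptyset$, let $\hat F_k$ minimize $\max_{z\in\mathcal I(S_k)}|\mathbb E_n[(X_k-F)z]|$ over $F\in[\mathcal Z(S_k)]_{2B}$. Let $\hat f_{jk}$ be its component in $x_j$, with $\hat f_{jk}=0$ for $j\notin S_k$.
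6. Output the edge $j\to k$ if $\max_{\alpha\ge0}|\mathbb E_n[\hat f_{jk}'(X_j)\psi_\alpha'(X_j)]|>\lambda_2$.

---

Step 1 is a convex quadratic program, and Steps 2 and 5 are linear programs. Each has size polynomial in $d$ and $m$, with an exponent that does not depend on the degrees of $G$. Step 5 excludes descendants directly, as the exact penalty does in Theorem 4.3.

**Theorem 5.2.** *There are absolute constants $C_0,C_1$ for which the following holds. Suppose Assumptions 3.1 and 5.1 hold. For $\delta\in(0,1)$, set*
$$
\epsilon=\sqrt{\log(dm/\delta)/n},\qquad\lambda_1=C_0B^8\min\{\kappa\epsilon,\sqrt\epsilon\},\qquad\lambda_2=C_0B^8\epsilon,
$$
*and assume*
$$
n\ \ge\ C_1\min\Big\{\frac{B^{20}\kappa^4}{\nu^2},\ \frac{B^{44}}{\nu^8}\Big\}\log\frac{dm}{\delta}. \tag{9}
$$
*Then, with probability at least $1-\delta$:*

*(a) $S_k$ is the set of ancestors of $k$, for every $k$.*

*(b) If $\Sigma$ is diagonal, the output graph is $G$. Moreover, $\hat f$ is feasible for (1), and its objective value exceeds the global minimum by at most $C_0dB^5\epsilon$.*

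The proof is in Appendix B.

**Remark.** For a fixed dictionary and fixed $B$, the first bound in (9) is $O(\nu^{-2}\log(d/\delta))$. The second bound remains valid with $\kappa=\infty$. It is logarithmic in $m$, so it allows large dictionaries with arbitrarily collinear elements. We have not optimized the powers of $B$.

The first bound is optimal in $d$ and $\nu$. This is so even when the skeleton is known and every edge has a strong linear part.

**Theorem 5.3.** *Let $d\ge32$, $\nu\le1/4$, $m=1$, $\psi_1=\cos$ and $B=3$. There is a family of models satisfying Assumptions 3.1 and 5.1, with diagonal $\Sigma$ and a common skeleton, that has the following property. Any estimator that recovers the ancestor relation with probability at least $1/2$ on every member needs*
$$
n\ \ge\ \frac{\log\lfloor d/2\rfloor}{64\,\nu^2}.
$$

The proof is in Appendix C.

## 6 Conclusion and Discussion

For additive models with Gaussian noise, the curvature of the log-density determines the optimal orderings through pairwise conditional covariances. As a result, the DAG-constrained likelihood can be optimized globally by convex programs, with no relation among the noise variances. With nonlinear edges and independent noises, the graph is recovered at the optimal rate in $d$ and $\nu$.

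Our penalty depends on the data, so the results do not imply that homotopy methods with a fixed acyclicity function converge globally. The finite-sample theorem assumes a well-specified dictionary, whereas the population results are nonparametric. The identity (6) uses both additivity and Gaussian noise. Whether comparable convex formulations exist for interacting parents, or for nonlinear models with unknown noise laws, remains open.

## A Technical Lemmas

Below, $C$ denotes an absolute constant that may change between lines and does not depend on $C_0$ or $C_1$. Population expectations of estimated functions hold their coefficients fixed. Assumption 5.1(b) and Jensen's inequality give $\mathbb EX_l^2\le B^2$.

Let $\mathcal M$ be the family of all products formed from

- at most two factors $x_i$, and
- at most six factors $\chi(x_i)$ or $\psi_\alpha^{(l)}(x_i)$, with $\alpha\ge1$ and $0\le l\le4$.

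The indices may differ between factors.

**Lemma A.1.** *If $\epsilon\le1$, then with probability at least $1-\delta$,*
$$
|\mathbb E_ng-\mathbb Eg|\le C\rho B^2\epsilon\qquad\text{for all }\rho\ge0\text{ and all }g\in[\mathcal M]_\rho.
$$

*Proof.* Bernstein's inequality (Vershynin, 2018, Section 2.8) says that the mean of $n$ independent copies of a variable with sub-exponential norm at most $K$ is within $CK(\sqrt{t/n}+t/n)$ of its expectation, except with probability $2e^{-t}$. Every $g\in\mathcal M$ has sub-exponential norm at most $CB^2$. Also $|\mathcal M|\le(d+1)^2(5dm+d+1)^6$. Take $t=\log(2|\mathcal M|/\delta)\le C\log(dm/\delta)$, apply a union bound, and extend by linearity. ∎

**Lemma A.2.** *Let $\mathcal D\in\{\mathcal D_1,\mathcal D_2,\mathcal D_3\}$ and $g\in[\mathcal D]_\rho$, with all functions evaluated at $X_j$. Let $w$ be a bounded positive random variable with $\mathbb E[1/w]<\infty$, and put $\eta=\max_{\phi\in\mathcal D}|\mathbb E[wg\phi]|$. Then*
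$$
\frac{(\mathbb E|g|)^2}{\mathbb E[1/w]}\ \le\ \mathbb E[wg^2]\ \le\ \eta\,\min\{\rho,\ \kappa\,\mathbb E|g|\}.
$$

*Proof.* The first inequality is Cauchy–Schwarz. For the second, expand one factor $g$ in $\mathcal D$, using a coefficient vector of smallest $\ell_1$ norm. ∎

**Lemma A.3.** *The constant $\kappa$ can be chosen to depend only on $B$ and $\psi_1,\dots,\psi_m$.*

*Proof.* Given $N_{-j}$, the variable $X_j$ is Gaussian with variance $1/\Theta_{jj}\in[1/B,B^2]$. Its conditional mean has second moment at most $B^2$, so it lies in $[-2B,2B]$ with probability at least $3/4$. The density of $X_j$ is therefore bounded below by an everywhere positive function $q_B$ that depends only on $B$.

On the span of each of the three families, $\int|g|\,q_B$ and the smallest $\ell_1$ norm of a coefficient vector are both norms. The span has finite dimension, so these norms are equivalent. ∎

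## B Proof of Theorem 5.2

For $C_1\ge1$, condition (9) gives $\epsilon\le1$. We work on the event of Lemma A.1. Put $\epsilon'=\min\{\kappa\epsilon,\sqrt\epsilon\}$, so that $\epsilon\le\epsilon'$.

**Step 1: the score.** For $s\in[\mathcal S_j]_R$, the function $s^2-2\partial_js$ lies in $[\mathcal M]_{CR^2}$. The true score $s_j$ is feasible in Step 1 of the algorithm. So (4) and Lemma A.1 give
$$
\|\hat s_j-s_j\|^2\le CB^8\epsilon.
$$
Let $g$ be an element of $\mathcal D_3$ or one of the functions $g_{i\alpha}$. Then $|g|\le\pi/2$, and $cg-\mathcal L_jg\in[\mathcal M]_{CR^2}$ for every $c\in[\mathcal D_3]_R$. By (8) and Lemma A.1,
$$
\big|\mathbb E_n[cg-\mathcal L_jg]-\mathbb E[(c-u_j)g]\big|\le CB^8\epsilon. \tag{10}
$$

**Step 2: the conditional mean.** For $g\in\mathcal D_3$, Lemma 4.1 gives $\mathbb E[(c-u_j)g]=\mathbb E[(c-c_j)g]$. By (10), the feasible point $c_j$ has objective at most $CB^8\epsilon$ in Step 2 of the algorithm. The same then holds for $\hat c_j$. Applying (10) again,
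$$
\max_{g\in\mathcal D_3}|\mathbb E[(\hat c_j-c_j)g]|\le CB^8\epsilon.
$$
Lemma A.2 with $w=1$ and $\rho=2R$ yields
$$
\mathbb E|\hat c_j-c_j|\le C\min\{\kappa B^8\epsilon,\ \sqrt{B^{11}\epsilon}\}\le CB^8\epsilon'. \tag{11}
$$

**Step 3: the ancestors.** Define
$$
T_{ji}=\max_{\alpha\ge1}|\mathbb E[(c_j-u_j)g_{i\alpha}]|=\max_{\alpha\ge1}|\mathbb E[\psi_\alpha''(X_j)\Gamma_{ji}]|.
$$
By (10) and (11), $|\hat T_{ji}-T_{ji}|\le\lambda_1$ when $C_0$ is large enough. If $j$ is not an ancestor of $i$, then $T_{ji}=0$ by Theorem 4.2(a), and the pair is not selected.

Let $j\to k$ be irreducible. By (7), $T_{jk}$ is the quantity $\eta$ of Lemma A.2 for $g=f''_{jk}\in[\mathcal D_2]_B$ and $w=\chi'(X_k)$. Here $\mathbb E[1/w]=1+\mathbb EX_k^2\le2B^2$. Therefore
$$
T_{jk}\ge\max\Big\{\frac{\nu}{2B^2\kappa},\ \frac{\nu^2}{2B^3}\Big\}.
$$
Condition (9) says that at least one of the following holds:
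$$
\epsilon\le\frac{\nu}{\sqrt{C_1}\,B^{10}\kappa^2}\qquad\text{or}\qquad\epsilon\le\frac{\nu^4}{\sqrt{C_1}\,B^{22}}. \tag{12}
$$
In the first case $\lambda_1\le C_0C_1^{-1/2}\nu/(B^2\kappa)$. In the second case $\lambda_1\le C_0C_1^{-1/4}\nu^2/B^3$. For large $C_1$, either bound gives $T_{jk}>2\lambda_1$, so the edge is selected.

The selected pairs thus include every irreducible edge and contain only ancestor pairs. This proves (a).

**Step 4: the mechanisms.** Now let $\Sigma$ be diagonal. Fix $k$ with $S=S_k\ne\emptyset$. The set $S$ is closed under taking parents, so $X_S$ follows a model of the form (2) with the same bound $B$. Its scores therefore satisfy $s_j^S\in[\mathcal S_j(S)]_R$ for $j\in S$.

The function $F_k=\mu_k+\sum_jf_{jk}$ is feasible in Step 5 of the algorithm. Its residual $N_k-\mu_k$ is centered and independent of $X_S$. For feasible $F$ and $z\in\mathcal I(S)$, we have $(x_k-F)z\in[\mathcal M]_{3B}$. Comparing $\hat F_k$ with $F_k$ through Lemma A.1 shows that $e=\hat F_k-F_k$ satisfies
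$$
\max_{z\in\mathcal I(S)}|\mathbb E[ez]|\le CB^3\epsilon. \tag{13}
$$
For $j\in S$, apply (4) to the law of $X_S$ and the function $e\,\psi_\alpha'(x_j)$:
$$
\mathbb E\big[(\hat f'_{jk}-f'_{jk})(X_j)\,\psi_\alpha'(X_j)\big]=\mathbb E\big[e\,\big(s_j^S\psi_\alpha'(X_j)-\psi_\alpha''(X_j)\big)\big].
$$
The function multiplying $e$ lies in $[\mathcal I(S)]_{R+1}$. By (13), the right-hand side is at most $CB^6\epsilon$ in absolute value. By Lemma A.1, for large $C_0$ the statistic in Step 6 of the algorithm is then within $\lambda_2$ of
$$
Q_{jk}=\max_{\alpha\ge0}|\mathbb E[f'_{jk}(X_j)\psi_\alpha'(X_j)]|.
$$

**Step 5: the edges.** A non-edge has $Q_{jk}=0$ and is not output. For an edge, write $f=f_{jk}$. We bound $Q_{jk}$ from below in two ways.

First, $f'\in[\mathcal D_1]_{\kappa\mathbb E|f'|}$. Differentiating this representation gives $\nu\le\sup|f''|\le\kappa\,\mathbb E|f'|$. Lemma A.2 then gives
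$$
Q_{jk}\ge\mathbb E|f'|/\kappa\ge\nu/\kappa^2.
$$

Second, apply (4) to $f'f''$. Since $|f''|,|f'''|\le B$ and $\|s_j\|\le RB$,
$$
\nu^2\le\mathbb E(f'')^2=\mathbb E[f'(s_jf''-f''')]\le7B^5\|f'\|.
$$
Lemma A.2 then gives
$$
Q_{jk}\ge\|f'\|^2/B\ge\nu^4/(49B^{11}).
$$

In either case of (12), $Q_{jk}>2\lambda_2$ for large $C_1$, so the edge is output. Hence the output graph is $G$.

**Step 6: the objective value.** The estimate $\hat f$ is supported on ancestor pairs, so it is feasible for (1). We have $e\in[\mathcal Z(S)]_{4B}$, and $\mathcal Z(S)\subset\mathcal I(S)$ because $\psi_0'=1$. So (13) gives $\|e\|^2\le CB^4\epsilon$. The $k$-th term of (1) is
$$
\log\big(\Sigma_{kk}+\operatorname{Var}e\big)\le\log\Sigma_{kk}+\Theta_{kk}\|e\|^2\le\log\Sigma_{kk}+CB^5\epsilon.
$$
If $S_k=\emptyset$, the term equals $\log\Sigma_{kk}$. Summing over $k$ and applying Lemma 3.2 completes the proof of (b). ∎

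## C Proof of Theorem 5.3

Let $(Y_1,Y_2)$ be a centered Gaussian pair with unit variances and correlation $1/2$, and put $a=2\nu$. Let $P$ be the law of
$$
(X_1,X_2)=(Y_1,\ Y_2+a\cos Y_1),
$$
and let $P'$ be the law with the two coordinates exchanged.

Under $P$ we have $X_2=X_1/2+a\cos X_1+N_2$, with $N_2\sim\mathcal N(0,3/4)$ independent of $X_1$. The curvature of this edge satisfies $\mathbb E|f''(X_1)|\ge a\,\mathbb E\cos Y_1=ae^{-1/2}\ge\nu$. Since $X_2^2\le2Y_2^2+1/2$, Assumption 5.1 holds with $B=3$.

The log-density of $P$ relative to the law of $Y$ is
$$
\ell(x_1,x_2)=\tfrac43\big[a\cos x_1\,(x_2-x_1/2)-\tfrac12a^2\cos^2x_1\big].
$$
The law of $Y$ is symmetric in its coordinates, so
$$
\mathrm{KL}(P'\|P)=\mathrm{KL}(P\|P')=\mathbb E\,\ell(X_1,X_2)-\mathbb E\,\ell(X_2,X_1).
$$
The first expectation is at most $\frac23a^2$. For the second, note that $Y_1-Y_2/2$ is centered and independent of $Y_2$. Therefore
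$$
\begin{aligned}
\big|\mathbb E[\cos X_2\,(X_1-X_2/2)]\big|
&=\big|\mathbb E[(\cos X_2-\cos Y_2)(Y_1-Y_2/2)]-\tfrac a2\,\mathbb E[\cos X_2\cos Y_1]\big|\\
&\le\tfrac32a.
\end{aligned}
$$
It follows that $\mathrm{KL}(P'\|P)\le\frac23a^2+\frac43(\frac32+\frac12)a^2\le16\nu^2$.

Split the nodes into $J=\lfloor d/2\rfloor$ independent pairs, adding an isolated standard Gaussian node if $d$ is odd. In the reference model every pair has law $P$. In model $l\in\{1,\dots,J\}$, pair $l$ has law $P'$ instead. These $J$ models share a skeleton and have distinct ancestor relations. For $n$ samples, each has divergence at most $16n\nu^2$ from the reference model.

By Fano's inequality, the average error probability of any estimator is at least
$$
1-\frac{16n\nu^2+\log2}{\log J}.
$$
Since $J\ge16$, we have $\log2\le\frac14\log J$. An error probability of at most $1/2$ therefore requires $16n\nu^2\ge\frac14\log J$. ∎
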